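# Information About the Safe Set Is Information About the Whole Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic safe exploration scores an evaluation by what it reveals about the safety of one other parameter. It was designed to improve on uncertainty sampling, which learns the value of the constraint when only its sign matters. We ask what happens if evaluations are scored by what they reveal about the *entire* safe set. For the RBF kernel in dimension at least two, one gets uncertainty sampling back. The reason is that the signs of a sample from the prior, in an arbitrarily small ball that meets the boundary of the safe set, almost surely determine the sample everywhere, including its scale. We prove this by showing that the complex zero set of the sample is connected. It follows that the information gain about the safe set, previously regarded as intractable, equals the information gain about the constraint, up to a relative error of at most the posterior probability that all parameters have the same label. A similar result holds for the set of near-optimal safe parameters. The conclusion fails in dimension one and for every Matérn kernel.

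**Keywords:** Safe Exploration, Safe Bayesian Optimization, Information-Theoretic Acquisition, Gaussian Processes, Zero Crossings

## 1 Introduction

In safe Bayesian optimization, an unknown constraint $s$ decides which parameters may be evaluated, and the learner has to discover the region $\{s\ge0\}$ from the inside. The usual approach models $s$ with a Gaussian process (GP) and evaluates a certified parameter with large posterior variance (Schreiter et al., 2015; Sui et al., 2015).

Bottero et al. (2022, 2024) argue that variance is an indirect goal, since safety depends only on the sign of $s$. Their Information-Theoretic Safe Exploration (ISE) criterion uses the mutual information between an evaluation and the safety label of a single target parameter, and maximizes it over the target. The object we want to learn, however, is the collection of all labels. Their argument therefore suggests that ISE approximates an ideal criterion, the information gain about the whole safe set. One would expect this ideal to disregard the many variations of $s$ that leave its sign unchanged. We ask what it actually measures.

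**Our contribution** We answer this question for the RBF kernel, which Bottero et al. (2024) use in all their experiments. In dimension $d\ge2$, there are almost surely no variations to disregard: any piece of the boundary of the safe set, together with the side that is safe, determines $s$ on all of $\mathbb R^d$ (Theorem 1). The ideal criterion thus agrees with uncertainty sampling as soon as the posterior is confident that a boundary exists (Theorem 2). We extend this to the optimization problem (Theorem 5) and show that both the kernel and the dimension matter (Theorem 6).

### 1.1 Related work

For level set estimation, Nguyen et al. (2021) write down the information gain about all labels, judge it intractable on continuous domains, and replace it by the gain about the label of the query. The same quantity is an instance of Bayesian algorithm execution (Neiswanger et al., 2021), which Cheng et al. (2024) apply to level sets with numerical approximations. Hübotter et al. (2024) measure information about function *values* on a target set, and note that this reduces to uncertainty sampling when every candidate is a target. For an analytic kernel it is immediate that values on an open set determine the function. We use only signs.

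In signal processing, Curtis et al. (1987) recover a two-dimensional band-limited signal from its zero crossings, up to scale and under an irreducibility hypothesis. We borrow from this literature the passage from real to complex zeros. For polynomials in several variables, irreducibility is generic by a dimension count (Hayes and McClellan, 1982), but that count does not apply to a GP sample. In one complex variable, the set of *all* complex zeros determines the planar Gaussian analytic function up to a phase (Ghosh and Peres, 2017, Theorem 1.5, after earlier work of Hough and of Peres and Virág). Like them, we recover the scale from a law of large numbers. The RBF process is also known as the Bargmann–Fock field, whose real zero set has been studied in depth (e.g., Beffara and Gayet, 2017). To our knowledge, neither the connectedness of its complex zero set nor its reconstruction from local signs was known.

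Our proof of connectedness combines the classical argument for ample divisors (Hartshorne, 1977, Corollary III.7.9) with Ehrenpreis's proof of Hartogs' theorem (Hörmander, 1990, Section 2.3). Napier and Ramachandran (1998) develop related $L^2$ methods. The use of negative moments to bound a field and its gradient from below follows Nazarov and Sodin (2016).

## 2 Problem Statement and Preliminaries

We are given a compact domain $\mathcal X\subset\mathbb R^d$ and a seed $x_0\in\mathcal X$. A parameter $x$ is safe if $s(x)\ge0$. Evaluating it returns $y=s(x)+\nu$, with independent noise $\nu\sim\mathcal N(0,\sigma_\nu^2)$ and $\sigma_\nu>0$.

### 2.1 Probabilistic model

By an *RBF prior* we mean a GP on $\mathbb R^d$ with a polynomial mean and the kernel

$$k(x,x')=a^2\exp\left(-\tfrac12|\Lambda(x-x')|^2\right),$$

where $a>0$ and $\Lambda$ is invertible. A constant mean accounts for a nonzero safety threshold. We write $\mathbb P_n$, $\mu_n$, $\sigma_n^2$ and $I_n$ for probability, mean, variance and mutual information under the posterior after $n$ evaluations. Because the noise is Gaussian, every null set of the prior is a null set of $\mathbb P_n$.

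### 2.2 Safe set

Given confidence parameters $\beta_n$, evaluations are restricted to the certified sets

$$S_0=\{x_0\},\qquad S_n=S_{n-1}\cup\{x\in\mathcal X:\mu_n(x)\ge\beta_n\sigma_n(x)\}.$$

We want to learn the true safe set within a *window* $T\subseteq\mathbb R^d$, which is any nonempty connected open set. The main example is the interior of a box $\mathcal X$. We encode the safe set by its labels

$$\Psi_T=\left(\mathbb I_{s(z)\ge0}\right)_{z\in T\cap\mathbb Q^d}.$$

By continuity, these almost surely determine the label of any given $z\in T$. Let $E_T$ be the event that both labels occur in $\Psi_T$, and let $p_n=1-\mathbb P_n(E_T)$.

## 3 Safe Exploration Criteria

We compare three acquisition functions, each to be maximized over $x\in S_n$. With $y$ the observation at $x$, they are

$$\alpha_n^{\rm ISE}(x)=\sup_{z\in T}I_n\left(y;\mathbb I_{s(z)\ge0}\right),\qquad \alpha_n^{\rm SET}(x)=I_n(y;\Psi_T),$$

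$$\alpha_n^{\rm US}(x)=I_n(y;s)=\frac12\ln\left(1+\frac{\sigma_n^2(x)}{\sigma_\nu^2}\right).$$

The first is ISE with the exact entropy, for which Bottero et al. (2022) give a closed-form approximation. The second is the criterion we study. The third is uncertainty sampling, and it does not depend on the observed values at all. By data processing,

$$\alpha_n^{\rm ISE}\le\alpha_n^{\rm SET}\le\alpha_n^{\rm US}.$$

The question is where the middle term lies.

## 4 Theoretical Results

We first show what the safe set reveals about $s$, and then derive the consequences for exploration and optimization. The proofs are in Appendix A.

### 4.1 The safe set determines the constraint

Multiplying $s$ by a positive function preserves its safe set, and multiplying it by a positive entire function also preserves analyticity. Nevertheless, a safe set that has a boundary comes from at most one *typical* function.

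**Theorem 1.** *Let $d\ge2$ and let $s$ have an RBF prior. There is a Borel set $\mathcal G$ of functions with $\mathbb P(s\in\mathcal G)=1$ and the following property. If $u,u'\in\mathcal G$ have the same safe set in some open ball that contains a zero of $u$, then $u=u'$ on $\mathbb R^d$. Moreover, for every window $T$ there is a Borel map $\Gamma$ such that $s=\Gamma(\Psi_T)$ almost surely on $E_T$.*

The proof extends $s$ to $\mathbb C^d$. Its real zero set may have many components, but we show that they all lie on one connected complex hypersurface. A small piece of the boundary determines this hypersurface by analytic continuation. The hypersurface determines $s$ up to a constant, and the prior fixes the constant.

### 4.2 Consequences for exploration

**Theorem 2.** *Let $d\ge2$ and let $s$ have an RBF prior. For every window $T$, every data set and every $x\in\mathbb R^d$,*

$$(1-p_n)\,\alpha_n^{\rm US}(x)\ \le\ \alpha_n^{\rm SET}(x)\ \le\ \alpha_n^{\rm US}(x).\tag{1}$$

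This is a statement about the acquisition function, so it holds whether or not the data come from the model.

Suppose that $T$ contains one parameter with $\mu_n\ge\beta\sigma_n$ and another with $\mu_n\le-\beta\sigma_n$. Then $p_n\le2\Phi(-\beta)$, where $\Phi$ is the standard normal distribution function. For $\beta=3$, the two criteria differ by less than $0.3\%$ at every $x$. For $T=\mathbb R^d$ and zero prior mean, ergodicity gives $p_n=0$, so they are identical.

The next result shows that $p_n$ vanishes along a run. Here $\gamma_n$ is the maximum information gain from $n$ evaluations in $\mathcal X$, which is polylogarithmic in $n$ for the RBF kernel (Srinivas et al., 2010).

**Corollary 3.** *Let $d\ge2$, let $s$ be drawn from an RBF prior, and let the interior $T$ of $\mathcal X$ be connected and contain $x_0$. Assume $\beta_n^2\gamma_n/n\to0$. Let $x_{n+1}$ maximize $\alpha_n^{\rm SET}$ over $S_n$, exactly or up to positive factors that tend to one. Then, almost surely on $E_T\cap\{s(x_0)>0\}$,*

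$$p_n\to0\qquad\text{and}\qquad\frac{\sigma_n(x_{n+1})}{\max_{x\in S_n}\sigma_n(x)}\to1.$$

The effect persists approximately for fine grids and for nearby kernels, such as Matérn kernels of high smoothness.

**Corollary 4.** *In the setting of Theorem 2, fix the data and $x$. Let the kernels $k_j$ converge locally uniformly to $k$, and let the finite sets $T_j\subset T$ satisfy $\operatorname{dist}(z,T_j)\to0$ for all $z\in T$. Let $J_j$ be the posterior mutual information, under $k_j$, between $y$ and the labels of $T_j$. Then every limit point of $(J_j)$ lies between $(1-p_n)\alpha_n^{\rm US}(x)$ and $\alpha_n^{\rm US}(x)$.*

### 4.3 Consequences for optimization

To optimize an objective $f$, Bottero et al. (2024) combine ISE with the information gain about the safe optimum value. A single criterion for both purposes would be the information gain about the set of acceptable solutions,

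$$A_\epsilon=\{z\in T: s(z)\ge0,\ f(z)\ge f^*-\epsilon\},$$

again encoded by its rational points. Here $f^*$ may be any real-valued measurable function of $(f,s)$, such as the reachable safe optimum.

We say that *both conditions are active* if $T$ contains a point with $s=0$ and $f>f^*-\epsilon$, and a point with $s>0$ and $f=f^*-\epsilon$. Let $1-q_n$ be the posterior probability of this event. An evaluation now returns $y=(y^f,y^s)$, with independent Gaussian noises.

**Theorem 5.** *Let $d\ge2$, and let $f$ and $s$ be independent with the same zero-mean RBF prior. For Lebesgue-almost every $\epsilon>0$, the set $A_\epsilon$ almost surely determines $f$ and $s$ on the event that both conditions are active. Moreover, for every data set and every $x$,*

$$\left(1-\sqrt{3q_n}\right)\bar\alpha_n(x)\ \le\ I_n(y;A_\epsilon)\ \le\ \bar\alpha_n(x),$$

*where $\bar\alpha_n$ is the sum of the uncertainty sampling criteria of $f$ and $s$.*

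When $q_n$ is small, this criterion has essentially no preference for parameters that look good.

### 4.4 The role of the kernel and the dimension

By (1), a parameter arbitrarily far from a bounded window remains informative about the safe set inside it, although $\alpha^{\rm ISE}_n(x)\to0$ as $|x|\to\infty$. The next result shows that this depends on both hypotheses.

**Theorem 6.** *Let $T$ be bounded. Suppose that either (a) the kernel is Matérn, with any finite smoothness and any $d$, or (b) the prior is RBF and $d=1$. Then, for every data set, $\alpha_n^{\rm SET}(x)\to0$ as $|x|\to\infty$.*

Since $\alpha_n^{\rm US}(x)$ tends to a positive limit, no bound of the form $\alpha_n^{\rm SET}\ge c\,\alpha_n^{\rm US}$ with $c>0$ holds on $\mathbb R^d$ in these cases.

## 5 Discussion and Limitations

Our results do not say that ISE is uncertainty sampling. They say that, under the RBF prior, whatever ISE gains over uncertainty sampling comes from limiting its targets. Replacing the single label by the joint law of more and more labels eventually removes the distinction.

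The proof of Theorem 2 is unchanged for known heteroskedastic noise, and the resulting rule maximizes $\sigma_n^2(x)/\sigma_\nu^2(x)$. Theorems 1 and 2 also hold after adding to $k$ a polynomial kernel, or an RBF kernel with longer lengthscales in all directions (see the remark after Lemma 11).

We prove no rate in Corollary 4 and report no experiments. Since the reconstruction relies on analytic continuation and a law of large numbers, the required grids may be very fine. We also leave open the case of kernels that are analytic only in a strip, such as the rational quadratic kernel.

## 6 Conclusions

For the RBF kernel in two or more dimensions, a safe set with a boundary carries exactly the same information as the constraint that generated it. Once a boundary is known to exist, the posterior variance therefore determines the information gain about the safe set. A criterion that is meant to focus exploration has to ask for less than the whole set.

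## Appendix A. Proofs

We first show that any entire function satisfying two growth bounds has a connected zero set, and then that samples of the prior satisfy these bounds. Besides basic complex analysis, we use three standard facts.

- **(F1)** An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, Section 15.A).
- **(F2)** Conditioning a finite-dimensional Gaussian vector on a convex set of positive probability does not increase the variance of any linear functional (Brascamp and Lieb, 1976, Theorem 5.1).
- **(F3)** Mutual information is lower semicontinuous under weak convergence, and $I(y;X_1,\dots,X_M)$ increases to $I(y;X_1,X_2,\dots)$. For independent Gaussian noise, $I(X;X+\nu)\le\frac12\ln(1+\operatorname{Var}X/\sigma_\nu^2)$ (Polyanskiy and Wu, 2025).

For $z\in\mathbb C^d$, let $|z|$ be the Euclidean norm and $z\cdot w=\sum_jz_jw_j$. Put

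$$\langle z\rangle=2+|z|^2,\qquad W(z)=e^{|z|^2/2}.$$

We write $A\preceq B$ if there is a $K$ with $A(z)\le\langle z\rangle^KB(z)$ for all $z$. Since $\langle z\rangle\ge2$, this notation absorbs constants.

Let $B_z$ be the closed ball of radius $1/\langle z\rangle$ around $z$. For $w\in B_z$ we have $\big||w|^2-|z|^2\big|<1$, so $W$ and $\langle\cdot\rangle$ stay within a factor of two of their values at $z$. By Cauchy's estimates on $B_z$, if $F$ is entire and $|F|\preceq W$, then each partial derivative of $F$ satisfies the same kind of bound.

### A.1 Connectedness of the zero set

**Definition 7.** An entire function $F$ is *regular* if $|F|\preceq W$ and $W\preceq|F|+|\nabla F|$.

Let $F$ be regular, with zero set $Z$. Since $\nabla F\ne0$ on $Z$, this set is a closed complex hypersurface without singularities. Choose $L\ge1$ so large that $\lambda=\lambda(z)=\langle z\rangle^{-L}$ satisfies

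$$|F(z)|+|\nabla F(z)|\ge3\lambda W(z),\qquad\sup_{B_z}\|\nabla^2F\|\le W(z)/\lambda.$$

Define the neighborhood $U=\{z:|F(z)|<\lambda^4W(z)\}$ of $Z$. For $z\in U$, these bounds give

$$|\nabla F(z)|\ge2\lambda W(z),\qquad|\nabla F(w)|\ge\lambda W(z)\quad\text{if }|w-z|\le\lambda^2.\tag{2}$$

**Lemma 8.** *If $F$ is regular and the entire function $G$ vanishes on $Z$, then $G/F$ is entire and $|G/F|(z)\preceq W(z)^{-1}\sup_{B_z}|G|$.*

*Proof.* Near each point of $Z$ we can use $F$ as a holomorphic coordinate, so $G/F$ is entire. Outside $U$ the bound is immediate. For $z\in U$, let $e=\overline{\nabla F(z)}/|\nabla F(z)|$. For complex $t$ with $|t|=\lambda^2$, Taylor's formula and $\lambda\le1/2$ give

$$|F(z+te)|\ge\left(2\lambda^3-\lambda^4-\tfrac12\lambda^3\right)W(z)\ge\lambda^3W(z).$$

Now apply the maximum principle to $t\mapsto(G/F)(z+te)$. ∎

**Proposition 9.** *If $d\ge2$, the zero set of a regular function is connected.*

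*Proof.* Suppose that $Z$ is the disjoint union of two nonempty relatively open sets $Z_0$ and $Z_1$. We will extend the indicator of $Z_1$ to an entire function of polynomial growth and derive a contradiction.

*Step 1: a smooth extension.* For $z\in U$, consider the flow

$$\dot w=-F(w)\,\overline{\nabla F(w)}/|\nabla F(w)|^2,\qquad w(0)=z.$$

Along it, $F(w(t))=e^{-t}F(z)$. By (2), its speed is at most $e^{-t}\lambda(z)^3$ as long as $|w-z|\le\lambda(z)^2$. Hence it never leaves this ball, and it converges to a point $\pi(z)\in Z$, uniformly in $z$. The map $\pi:U\to Z$ is continuous and fixes $Z$. Therefore $\mathbb I_{Z_1}\circ\pi$ is locally constant on $U$.

Let $\rho=|F|^2\lambda^{-8}W^{-2}$, so that $U=\{\rho<1\}$. Choose a smooth function $\eta$ that equals one on $[0,1/4]$ and zero on $[1/2,\infty)$. Set $\chi=\eta(\rho)\,\mathbb I_{Z_1}\circ\pi$ on $U$, and $\chi=0$ elsewhere. Then $\chi$ is smooth and equals $\mathbb I_{Z_1}$ on $Z$. Its first and second derivatives are $\preceq1$, because those of $\rho$ are. They vanish unless $|F|\ge\lambda^4W/2$.

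Write $\bar\partial_j=\partial/\partial\bar z_j$, and let $\omega_j=\bar\partial_j\chi/F$, extended by zero across $Z$. These functions are smooth and satisfy $\bar\partial_l\omega_j=\bar\partial_j\omega_l$. They and their first derivatives are $\preceq1/W$.

*Step 2: a correction.* For a unit vector $e\in\mathbb C^d$, define

$$v_e(z)=-\frac1\pi\int_{\mathbb C}\sum_j\bar e_j\,\omega_j(z+te)\,\frac{dA(t)}t,$$

where $dA$ is area measure. The Gaussian decay allows us to differentiate under the integral. By the symmetry of $\bar\partial_l\omega_j$ and the Cauchy–Pompeiu formula,

$$\bar\partial_lv_e(z)=-\frac1\pi\int_{\mathbb C}\frac{\partial}{\partial\bar t}\big[\omega_l(z+te)\big]\frac{dA(t)}t=\omega_l(z).$$

Write $z=z^\perp+t_0e$, with $z^\perp$ Hermitian-orthogonal to $e$. Since $|\omega_j(z)|\le Ce^{-|z|^2/4}$, we have

$$|v_e(z)|\le C'e^{-|z^\perp|^2/4}/(1+|t_0|),$$

so $v_e$ vanishes at infinity. For any two directions, $v_e-v_{e'}$ is thus entire and vanishes at infinity. By Liouville's theorem, $v=v_e$ does not depend on $e$.

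We may therefore choose the direction separately for each $z$. Since $d\ge2$, we can take $e$ orthogonal to $z$. Then $|z+te|^2=|z|^2+|t|^2$, and for some $K$,

$$|v(z)|\le\frac{\langle z\rangle^K}{W(z)}\int_{\mathbb C}(2+|t|^2)^Ke^{-|t|^2/2}\,\frac{dA(t)}{|t|}.$$

Hence $|v|\preceq1/W$.

*Step 3: the contradiction.* The function $g=\chi-Fv$ satisfies $\bar\partial_lg=0$ for every $l$, so it is entire. Moreover, $|g|\preceq1$ and $g=\mathbb I_{Z_1}$ on $Z$. By Lemma 8, $g(g-1)/F$ is entire and its modulus is $\preceq1/W$, so it is identically zero. The continuous function $g$ then takes only the values zero and one on $\mathbb C^d$, so it is constant. But it takes both values on $Z$. ∎

### A.2 Samples of the prior are regular

The arguments use only the density of the rational points. After rescaling and a linear change of variables, we may therefore assume $a=1$ and $\Lambda=I$. With $m$ the prior mean, a sample extends to the entire function

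$$s(z)=m(z)+e^{-z\cdot z/2}F_0(z),\qquad F_0(z)=\sum_{\mathbf j\in\mathbb N_0^d}\xi_{\mathbf j}\frac{z^{\mathbf j}}{\sqrt{\mathbf j!}},\tag{3}$$

where the $\xi_{\mathbf j}$ are independent *real* standard Gaussians. We have

$$\mathbb EF_0(z)F_0(w)=e^{z\cdot w},\qquad \mathbb EF_0(z)\overline{F_0(w)}=e^{z\cdot\bar w}.$$

For an entire function $F$, put

$$Y_F(z)=\big(F(z),\ \nabla F(z)-\bar zF(z)\big)/W(z)\in\mathbb C^{d+1}.$$

The law of $Y_{F_0}(z)$ degenerates as $z$ approaches $\mathbb R^d$. We measure this with $\kappa(z)=\min(1,|\operatorname{Im}z|)^3$.

**Lemma 10.** *For real $x$, the vector $Y_{F_0}(x)$ is standard Gaussian in $\mathbb R^{d+1}$. For every $z$, the covariance of $Y_{F_0}(z)$ as a vector in $\mathbb R^{2d+2}$ is at least $c\,\kappa(z)^2I$, for an absolute constant $c>0$.*

*Proof.* Let $Y=Y_{F_0}(z)$, $b=\operatorname{Im}z$ and $\theta=2|b|^2$. Differentiating the two covariance functions gives

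$$\mathbb EY\bar Y^\top=I,\qquad P:=\mathbb EYY^\top=e^{z\cdot z-|z|^2}\begin{pmatrix}1&2ib^\top\\2ib&I-4bb^\top\end{pmatrix}.$$

Taking $b=0$ proves the first claim.

For $b\neq0$, the prefactor has modulus $e^{-\theta}$. The matrix is the identity on the directions orthogonal to $b$. Multiplying the remaining $2\times2$ block on both sides by $\operatorname{diag}(1,-i)$ gives a real symmetric matrix with trace $2\theta$ and determinant $-1$. Therefore

$$\|P\|=e^{-\theta}\left(\theta+\sqrt{1+\theta^2}\right)=e^{\operatorname{arsinh}\theta-\theta}.$$

For a unit vector $h\in\mathbb C^{d+1}$,

$$\operatorname{Var}\operatorname{Re}(h\cdot Y)=\tfrac12\left(1+\operatorname{Re}h^\top Ph\right)\ge\tfrac12(1-\|P\|).$$

The function $\theta-\operatorname{arsinh}\theta$ is increasing and is asymptotic to $\theta^3/6$ at zero. The right-hand side is thus at least $c\min(1,|b|)^6$. ∎

Let $\mathcal G$ be the set of entire functions $u$, real on $\mathbb R^d$, such that $F_u=e^{z\cdot z/2}u$ is regular and

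$$\frac1N\sum_{j=1}^N|F_u(ij\mathbf e_1)|^2e^{-j^2}\to1,\tag{4}$$

where $\mathbf e_1$ is the first coordinate vector. This set is Borel in the Polish space of entire functions.

**Lemma 11.** *Let $m$ be entire and real on $\mathbb R^d$, with $|m(z)|\preceq e^{c_0|\operatorname{Im}z|^2}$ for some $c_0<1$. Then the function $s$ in (3) belongs to $\mathcal G$ almost surely.*

*Proof.* Write $F=F_s=F_0+e^{z\cdot z/2}m$ and $Y=Y_F$. The exponents below may depend on the sample.

*Upper bound.* The integral $\int_{\mathbb C^d}|F_0|^2W^{-2}\langle z\rangle^{-d-1}$ has finite expectation, so it is almost surely finite. The sub-mean-value inequality on $B_z$ then gives $|F_0|\preceq W$. Also $|e^{z\cdot z/2}m|/W=|m|e^{-|\operatorname{Im}z|^2}\preceq1$. Hence $|F|\preceq W$. By Cauchy's estimates, there is $K_0\ge1$ such that $Y$ is $\langle z\rangle^{K_0}$-Lipschitz on every $B_z$.

*Lower bound.* A Gaussian vector $X\in\mathbb R^N$ with any mean and covariance at least $r^2I$ has density at most $r^{-N}$. It follows that $\mathbb E|X|^{-q}\le C_{N,q}r^{-q}$ for $0<q<N$. By Lemma 10, both integrals

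$$\int_{\mathbb C^d}\left(\frac{\kappa}{|Y|}\right)^{2d+1}\langle z\rangle^{-d-1},\qquad\int_{\mathbb R^d}|Y|^{-d-1/2}\langle x\rangle^{-d-1}$$

have finite expectation and are almost surely finite.

Suppose that $|Y(z)|\le\delta$ with $0<\delta\le1$. On the ball of radius $\delta\langle z\rangle^{-K_0}$ around $z$ we have $|Y|\le2\delta$, and on at least half of this ball $\kappa\ge\kappa(z)$. The first integral is therefore at least

$$c\,\kappa(z)^{2d+1}\,\delta^{-1}\langle z\rangle^{-2dK_0-d-1}.$$

This proves $\kappa^{2d+1}\preceq|Y|$. If $z=x$ is real, the second integral is similarly at least $c\,\delta^{-1/2}\langle x\rangle^{-dK_0-d-1}$. Hence $|Y(x)|\ge2\langle x\rangle^{-K_1}$ on $\mathbb R^d$, for some $K_1\ge0$.

Now let $x=\operatorname{Re}z$. If $|\operatorname{Im}z|\le\langle x\rangle^{-K_0-K_1}$, the Lipschitz bound gives $|Y(z)|\ge\langle z\rangle^{-K_1}$. Otherwise $\kappa(z)\ge\langle z\rangle^{-3(K_0+K_1)}$. Together, the two cases give $1\preceq|Y|$. Since $W|Y|\le(1+|z|)(|F|+|\nabla F|)$, the function $F$ is regular.

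*Normalization.* Let $X_j=F_0(ij\mathbf e_1)e^{-j^2/2}$. Then $\mathbb E|X_j|^2=1$, and Isserlis' formula gives

$$\operatorname{Cov}\left(|X_j|^2,|X_l|^2\right)=e^{-(j-l)^2}+e^{-(j+l)^2}.$$

The average of the first $N$ terms $|X_j|^2$ thus has variance $O(1/N)$. By Borel–Cantelli it converges to one almost surely along the squares, and hence along all $N$, because the terms are nonnegative. The mean changes $X_j$ by $m(ij\mathbf e_1)e^{-j^2}\to0$, which does not affect the limit. ∎

*Remark.* The set $\mathcal G$ does not depend on $m$, so $m$ may also be random and independent of $F_0$. By the upper bound above, an RBF sample with longer lengthscales in all directions is an admissible $m$. So is a random polynomial.

### A.3 Proofs of the results of Sections 4.1–4.3

Write $Z(u)$ for the complex zero set of $u$.

**Lemma 12.** *Let $d\ge2$, let $u\in\mathcal G$, and let $B\subset\mathbb R^d$ be an open ball that contains a zero of $u$.*

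1. *Every entire function that vanishes on $Z(u)\cap B$ vanishes on $Z(u)$.*
2. *If $u'\in\mathcal G$ vanishes on $Z(u)$, then $u'=\pm u$.*

*Proof.* At a real zero of $u$ the gradient is real and nonzero. After permuting coordinates, $Z(u)$ is locally a graph $z_d=\varphi(z_1,\dots,z_{d-1})$, with $\varphi$ holomorphic and real at real arguments. An entire function that vanishes on the real part of this graph vanishes on an open subset of $Z(u)$. By Proposition 9 and the identity theorem, it vanishes on $Z(u)$.

For the second claim, $Z(u)\subseteq Z(u')$ are closed submanifolds of equal dimension, and $Z(u')$ is connected. Hence they coincide. By Lemma 8, both $u'/u$ and $u/u'$ are entire with polynomial growth, so they are polynomials. Their product is one, so $u'=cu$ for a real constant $c$. Finally, (4) gives $c^2=1$. ∎

**Proof of Theorem 1.** By Lemma 11, $s\in\mathcal G$ almost surely. Suppose that $u,u'\in\mathcal G$ have the same labels at the rational points of a ball $B$ that contains a zero of $u$. The gradient of $u$ is nonzero at each of its zeros in $B$. Each such zero is therefore a limit of rational points of both labels, and $u'$ vanishes there. Lemma 12 gives $u'=\pm u$, and the labels fix the sign.

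On $E_T$, the function has a zero in the connected set $T$. The map $u\mapsto\Psi_T$ is thus injective on $\mathcal G\cap E_T$, and (F1) provides $\Gamma$. ∎

**Proof of Theorem 2.** Since $\Psi_T$ is a function of $s$, the chain rule gives

$$\alpha_n^{\rm US}(x)-\alpha_n^{\rm SET}(x)=I_n(y;s\mid\Psi_T).$$

By Theorem 1, the conditional law of $s$ is a point mass for almost every nonconstant value of $\Psi_T$. Only the two constant values contribute. Let $E^+$ and $E^-$ be the corresponding events. By (F3),

$$I_n(y;s\mid\Psi_T)\le\sum_\pm\mathbb P_n(E^\pm)\,\frac12\ln\left(1+\frac{\operatorname{Var}_n(s(x)\mid E^\pm)}{\sigma_\nu^2}\right),$$

where terms of probability zero are omitted. Each $E^\pm$ is a decreasing limit of convex conditions on finitely many values of $s$. By (F2) and dominated convergence, $\operatorname{Var}_n(s(x)\mid E^\pm)\le\sigma_n^2(x)$. The sum is thus at most $p_n\alpha_n^{\rm US}(x)$. ∎

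**Proof of Corollary 3.** Let $\mathcal F_n$ be the history, so that $1-p_n=\mathbb P(E_T\mid\mathcal F_n)$. Stopping this martingale when it first drops below $\delta$ shows that $\mathbb P(E_T\cap\{\inf_n(1-p_n)<\delta\})\le\delta$. Hence $\inf_n(1-p_n)>0$ almost surely on $E_T$.

By (1), on this event there is a random $c>0$ with $\alpha_n^{\rm US}(x_{n+1})\ge c\max_{S_n}\alpha_n^{\rm US}$ for all $n$. Variances decrease and certified sets increase. So for $x\in S_j$ and $n>j$,

$$c\,(n-j)\,\alpha_n^{\rm US}(x)\le\sum_{l<n}\alpha_l^{\rm US}(x_{l+1})\le\gamma_n,$$

where the sum is the information gain of the first $n$ design points (Srinivas et al., 2010). Thus $\sigma_n^2(x)=O(\gamma_n/n)$ at every certified $x$.

By martingale convergence, $\sigma_n^2(x)\to\operatorname{Var}(s(x)\mid\mathcal F_\infty)$ and $\mu_n(x)\to\mathbb E(s(x)\mid\mathcal F_\infty)$, almost surely, at $x_0$ and at all rational $x$. On $E_T\cap\{s(x_0)>0\}$ it follows that

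$$\mu_n(x_0)-\beta_n\sigma_n(x_0)\to s(x_0)>0.$$

By continuity, some $S_j$ contains a ball. The limiting variance vanishes at the rational points of this ball, and the values there determine the entire function $s$. The law of $s$ given $\mathcal F_\infty$ is therefore a point mass. So the positive limit of $1-p_n$ equals one.

Now (1) gives $\alpha_n^{\rm US}(x_{n+1})/\max_{S_n}\alpha_n^{\rm US}\to1$. The variances are bounded, so their ratio also tends to one. ∎

**Proof of Corollary 4.** Fix $z_1,\dots,z_M\in T\cap\mathbb Q^d$, and approximate each by points of $T_j$. The posterior means and covariances converge, and $\mathbb P_n(s(z_l)=0)=0$. Hence the joint law of $y$ and the $M$ labels converges weakly. By (F3), $\liminf_jJ_j$ is at least the information between $y$ and the labels of $z_1,\dots,z_M$.

Exhausting $T\cap\mathbb Q^d$ gives $\liminf_jJ_j\ge\alpha_n^{\rm SET}(x)$, and (1) applies. For the upper bound, $J_j$ is at most the uncertainty sampling criterion under $k_j$, which converges to $\alpha_n^{\rm US}(x)$. ∎

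**Proof of Theorem 5.** By Lemma 11, $f-c\in\mathcal G$ almost surely for each constant $c$. By Fubini's theorem, almost surely this holds for almost every $c$. Put $\tau=f^*-\epsilon$, $u_1=s$ and $u_2=f-\tau$. A second application of Fubini's theorem and the ergodic theorem show that, for almost every $\epsilon$, almost surely

$$u_1,u_2\in\mathcal G,\qquad\frac1N\sum_{l\le N}u_1(l\mathbf e_1)\to0,\qquad\frac1N\sum_{l\le N}u_2(l\mathbf e_1)\to-\tau\ne0.\tag{5}$$

Let $E$ be the event that both conditions are active. Suppose that $(u_1,u_2)$ and $(u_1',u_2')$ satisfy (5) and give the same set $A_\epsilon$, and that the first pair lies in $E$. Fix $j\in\{1,2\}$ and a ball in $T$ that contains a zero of $u_j$ and on which $u_{3-j}>0$.

As in the proof of Theorem 1, $\min(u_1',u_2')$ vanishes at the zeros of $u_j$ in this ball. By Lemma 12, $u_1'u_2'$ vanishes on the connected complex manifold $Z(u_j)$. One of the two factors must then vanish on it, so $u_l'=\pm u_j$ for some $l$. The averages in (5) force $l=j$. The sign is positive, because $u_j'\ge0$ on $A_\epsilon$. The average of $u_2$ then determines $\tau$, and hence $f$. By (F1), $A_\epsilon$ measurably determines whether $E$ occurs, and it determines $(f,s)$ on $E$.

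If $q_n=0$, the claimed bounds follow at once. Otherwise, the chain rule and (F3) give

$$\bar\alpha_n(x)-I_n(y;A_\epsilon)\le q_n\,I_n(y;f,s\mid E^c)\le\frac{q_n}2\sum_{h\in\{f,s\}}\ln\left(1+\frac{\operatorname{Var}_n(h(x)\mid E^c)}{\sigma_\nu^2}\right).$$

By Cauchy–Schwarz and the Gaussian fourth moment,

$$\operatorname{Var}_n(h(x)\mid E^c)\le\sqrt{3/q_n}\,\operatorname{Var}_nh(x).$$

Since $\ln(1+Kt)\le K\ln(1+t)$ for $K\ge1$ and $t\ge0$, the difference is at most $\sqrt{3q_n}\,\bar\alpha_n(x)$. ∎

### A.4 Proof of Theorem 6

We normalize $k(x,x)=1$.

**(a)** Let $D$ be the union of $T$ and the evaluated parameters. By data processing,

$$\alpha_n^{\rm SET}(x)\le I_n(y;s|_D)\le\frac12\ln\frac{\sigma_\nu^2+1}{\sigma_\nu^2+\operatorname{Var}(s(x)\mid s|_D)}.$$

The conditional variance is at least $h(x)^2/\|h\|_k^2$ for every nonzero $h$ in the reproducing kernel Hilbert space that vanishes on $D$. For a Matérn kernel this is a Sobolev space on $\mathbb R^d$ with a translation-invariant norm, and compactly supported functions are dense in it.

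Given $\delta>0$, approximate $k(\cdot,0)$ by a compactly supported $h$ with $h(0)^2/\|h\|_k^2\ge1-\delta$. For large $|x|$, the translate $h(\cdot-x)$ vanishes on $D$. The conditional variance thus tends to one, which proves the claim.

**(b)** Almost surely, $s$ has finitely many zeros $z_1<\dots<z_r$ in the bounded interval $T$. Let $\zeta$ record $r$, these zeros, and the signs of $s$ on the remaining subintervals. Then $\Psi_T$ is a function of $\zeta$.

Fix $r$ and the tail $\xi_{\ge r}$ of the coefficients in (3), whose law we denote by $\mathbb G_r$. By Lagrange interpolation, the equations $s(z_1)=\dots=s(z_r)=0$ express $(\xi_0,\dots,\xi_{r-1})$ as a smooth function of $(z_1,\dots,z_r)$. A smooth map between spaces of equal dimension sends Lebesgue null sets to null sets.

Hence, on the event that there are $r$ zeros, the joint law of the zeros and the tail is absolutely continuous with respect to $\mathrm{Leb}\otimes\mathbb G_r$. The same holds under $\mathbb P_n$. For almost every value of $\zeta$, the conditional law of the tail therefore has a density with respect to $\mathbb G_r$.

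Now write $s(x)-m(x)=\sum_jc_j(x)\xi_j$. Here $\sum_jc_j(x)^2=1$, and each $c_j(x)\to0$ as $|x|\to\infty$. If the density depends on finitely many coordinates, this sum converges in law to $\mathcal N(0,1)$. By approximation in $L^1(\mathbb G_r)$, the same is true for any density.

Lower semicontinuity and Fatou's lemma now give

$$\liminf_{|x|\to\infty}I_n\big(y;s(x)\mid\zeta\big)\ge\tfrac12\ln\left(1+\sigma_\nu^{-2}\right)\ge\sup_x\alpha_n^{\rm US}(x).$$

Consequently $\alpha_n^{\rm SET}(x)\le I_n(y;\zeta)=\alpha_n^{\rm US}(x)-I_n(y;s(x)\mid\zeta)\to0$. ∎
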